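# CURVATURE AND INITIALIZATION TRANSFER FOR WELL-CONDITIONED DEEP TANH NETWORKS OF ANY WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fine-tuning starts from a source network and fits the target data alone. Its local theory needs positive curvature near the target weights. We bound this curvature for tanh networks of any fixed depth whose hidden widths do not increase and whose hidden weight matrices have singular values in a fixed positive interval. We assume an output matrix of bounded norm, bounded mean preactivations, and inputs with a bounded log-density Hessian and a log-Sobolev inequality. The weights need not be random or generic. If every hidden unit has outgoing weights of norm at least $\gamma$, the curvature, with biases centered, is at least $c\gamma^C$, where $c$ and $C$ do not depend on any width. This bound is constant when all layers are square and well conditioned. For a scalar output it decays with the width.

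For correctly specified networks without biases and with symmetric inputs, the target risk is then strongly convex on a ball of radius $c\gamma^C$ in the layerwise operator norm. Suppose also that $\gamma$ is bounded below and that no layer is wider than the input dimension $d$. Gradient descent from within a constant Euclidean distance then recovers all weights from order $d\log d$ noiseless observations, which is optimal up to the logarithm. With Gaussian noise and at least $d^5$ observations, projected updates from within a constant operator-norm distance give nominal large-sample coverage for linear contrasts.

## 1 INTRODUCTION

A deep network is often fitted to a small target sample by starting at weights learned from a related source (Yosinski et al., 2014). Anonymous (2026) calls this initialization transfer and shows that, for a fixed number of parameters, a start inside a region of positive curvature leads to the same limiting distribution as the target local solution. That work verifies the region for phase retrieval and a Gaussian mixture, and leaves the basins of deep networks open. The difficulty is that a change in one layer can be almost cancelled by changes in other layers. If this cancellation improved quickly with the width, the basin would be too small for a source estimate to enter.

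For one hidden layer, Fukumizu (1996) characterizes when the Fisher information is nonsingular. Zhong et al. (2017) and Fu, Chi and Liang (2018) prove local strong convexity for Gaussian inputs and known output weights, with guarantees that weaken as the number of units grows. For deep networks, Fefferman (1994) and Vlačić and Bölcskei (2019) prove identifiability by complex analysis, and Fiedler et al. (2021) stably recover certain products of the weights from function queries. The closest result is by Grohs and Trödler (2026), who show that generic sampling makes the least-squares Hessian of a tanh network positive definite at every regular exact fit. To our knowledge, none of these deep results bounds the curvature uniformly in the width. Convergence theory for very wide networks (Du et al., 2019; Nguyen and Mondelli, 2020) concerns interpolation of the sample and does not identify the weights.

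Here we study tanh networks with well-conditioned layers and nonincreasing hidden widths. Our conditions on the weights are deterministic. This matters for transfer, because trained weights cannot be assumed independent.

We obtain three groups of results. First, we show that cancellation between layers does not improve with the width. Under Conditions 1 and 2 below, the curvature is bounded below in terms of the depth, a conditioning constant, and the smallest norm $\gamma$ of a unit's outgoing weights.

Second, we describe the basin for networks without biases and with symmetric inputs. The deviation of the population Hessian from its target value is controlled by the operator norms of the weight changes. When $\gamma$ is bounded below, the risk stays strongly convex when every weight matrix changes by a small fixed fraction of its norm, at any rank.

Third, in the same setting and under correct specification, we prove transfer guarantees in growing dimension. For $\gamma$ bounded below, they give noiseless recovery from order $d\log d$ observations and valid Wald intervals under Gaussian noise from $d^5$ observations.

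Section 2 defines the model, Section 3 treats the population risk, and Section 4 treats target fitting. All proofs are in the Supplementary Materials.

## 2 Deep Networks and Target Refinement

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $\|\cdot\|_F$ for the same norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector, $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. The symbol $\circ$ denotes the entrywise product.

A network with $L\ge1$ hidden layers has parameter $\theta=(W_\ell,b_\ell)_{\ell=1}^{L+1}$, where $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$. It computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\tanh z_\ell\quad(1\le\ell\le L),\qquad f_\theta(x)=z_{L+1}.$$
We put $d=d_0$ and assume $d_{L+1}\le d$. The target sample consists of $n$ independent copies of $(X,Y)$, with $Y=f_{\theta^*}(X)+\varepsilon$ and $\varepsilon\sim\mathsf N(0,\sigma^2I)$ independent of $X$. The sample and population risks are
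$$R_n(\theta)=\frac1{2n}\sum_{i=1}^n\|f_\theta(X_i)-Y_i\|^2,\qquad R(\theta)=\mathbb ER_n(\theta).$$
Let $\partial f_\theta[V]$ be the derivative of $f_\theta(X)$ in a parameter direction $V$. The Hessian $H=\nabla^2R(\theta^*)$ satisfies $V^\top HV=\mathbb E\|\partial f_{\theta^*}[V]\|^2$, and the Fisher information is $H/\sigma^2$ when $\sigma>0$.

Fix $\kappa\ge1$ and $0<\gamma\le1$. Condition 1 restricts the inputs, and Condition 2 restricts the target network.

**Condition 1** (Regular inputs). *The input has density $e^{-U}$ on $\mathbb R^d$, where $U$ is twice continuously differentiable and $\|\nabla^2U\|_{\rm op}\le\kappa$. Every smooth $g$ with $\mathbb Eg(X)^2=1$ satisfies $\mathbb E(g^2\log g^2)\le2\kappa\,\mathbb E\|\nabla g\|^2$.*

**Condition 2** (Well-conditioned layers). *At $\theta^*$, $\|W_\ell\|_{\rm op}\le\kappa$ for every $\ell$. For $\ell\le L$,*
$$W_\ell W_\ell^\top\succeq\kappa^{-2}I,\qquad \max_j|\mathbb Ez_{\ell,j}|\le\kappa .$$
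*Every column of $W_2,\dots,W_{L+1}$ has norm at least $\gamma$.*

Condition 1 holds for standard Gaussian inputs, and more generally when $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$. Condition 2 implies $d_0\ge d_1\ge\dots\ge d_L$, and its bound on the means excludes saturated units. If all matrices are square with singular values in $[1/\kappa,\kappa]$, we may take $\gamma=1/\kappa$. A scalar output forces $\gamma\le\kappa d_L^{-1/2}$.

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and $\kappa$ and may change between occurrences.

## 3 Target Curvature and Basin Size

For a direction $V=(V_\ell,v_\ell)_{\ell=1}^{L+1}$, the direct change in the $\ell$th preactivation is $s_\ell=V_\ell h_{\ell-1}+v_\ell$. We measure $V$ by
$$|V|^2=\sum_{\ell=1}^{L+1}\big(\|V_\ell\|_F^2+\|\mathbb Es_\ell\|^2\big),$$
which is the Euclidean norm after the input to each layer is centered. Theorem 1 compares this norm with the change in the output.

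**Theorem 1.** *Assume Conditions 1 and 2. For every direction $V$,*
$$c\gamma^C|V|^2\le\mathbb E\|\partial f_{\theta^*}[V]\|^2\le C|V|^2 .$$

No width appears in Theorem 1. For example, take standard Gaussian inputs, zero biases and arbitrary orthogonal $d\times d$ weight matrices. The condition number of the Fisher information is then bounded by a function of the depth alone. For a scalar output, the bound is inverse polynomial in $d$ whenever $\gamma$ is. Some power of $\gamma$ is necessary, because a unit whose outgoing weights have norm $\gamma$ gives a direction of curvature at most $C\gamma^2$.

The proof uses the period $\mathrm i\pi$ of tanh, which also appears in the identifiability arguments of Fefferman (1994) and Vlačić and Bölcskei (2019). Put $D_\ell=\operatorname{diag}(1-h_\ell\circ h_\ell)$, $J_{L+1}=I$ and $J_\ell=J_{\ell+1}W_{\ell+1}D_\ell$. Then
$$\partial f_\theta[V]=\sum_{\ell=1}^{L+1}J_\ell s_\ell. \tag{1}$$
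If $W_1\omega$ is a coordinate vector, replacing $x$ by $x+\mathrm i\pi\omega$ changes no hidden activation. The imaginary part of (1) is then $\pi J_1V_1\omega$, which isolates the first layer. Most of the work is to carry smallness from real inputs to these complex points, in every layer, without a factor that grows with the width.

The remaining results use a symmetry condition.

**Condition 3** (Odd model). *The biases are fixed at zero, so that $\theta=(W_\ell)_{\ell=1}^{L+1}$, and $X$ and $-X$ have the same distribution.*

Under Condition 3, all activations and preactivations have mean zero, and $|V|=\|V\|$. We write $\lambda=c\gamma^C\le1$ for the lower bound in Theorem 1 and put $\|V\|_{\rm sp}=\max_\ell\|V_\ell\|_{\rm op}$. Theorem 2 extends the curvature bound to a ball in this norm.

**Theorem 2.** *Assume Conditions 1–3. If $\|\theta-\theta^*\|_{\rm sp}\le1$, then*
$$\|\nabla^2R(\theta)-H\|_{\rm op}\le C\|\theta-\theta^*\|_{\rm sp}.$$
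*Hence there is a radius $r=c\lambda\le1$ such that $\frac34\lambda I\preceq\nabla^2R(\theta)\preceq CI$ whenever $\|\theta-\theta^*\|_{\rm sp}\le r$.*

Because $\|V\|_{\rm sp}\le\|V\|$, Theorem 2 verifies the local geometry condition of Anonymous (2026). For square layers, its region reaches Euclidean distance of order $r\sqrt d$. When $\gamma$ is bounded below, the radius is optimal up to a constant, since reversing the signs of $W_1$ and $W_2$ gives a second minimizer at distance at most $2\kappa$.

## 4 Recovery and Inference from a Source Start

Let $u$ be a source estimate with the target architecture. Its distance from $\theta^*$ is at most the source estimation error plus the distance between the two population parameters. Permutations and sign changes of hidden units preserve our conditions, so $\theta^*$ may be any fixed representative of the target network.

### 4.1 Recovery from few target observations

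We first consider the updates $\theta^0=u$ and $\theta^{t+1}=\theta^t-\alpha\nabla R_n(\theta^t)$, which reuse one target sample.

**Theorem 3.** *Assume Conditions 1–3, $\sigma=0$ and $n\ge C\lambda^{-2}d\log(2d)$. There is a step size $\alpha>0$, depending only on $L$ and $\kappa$, for which the following holds with probability at least $1-\exp(-c\lambda^2n/d)$. For every start with $\|u-\theta^*\|\le c\lambda^2$ and every $t\ge0$,*
$$\|\theta^t-\theta^*\|^2\le(1-\alpha\lambda/4)^t\|u-\theta^*\|^2 .$$

When $\gamma$ is bounded below, the starting radius, step size and convergence rate in Theorem 3 do not depend on the width. The sample order $d\log d$ is optimal up to the logarithm. Indeed, if $n<d$, some nonzero $w$ is orthogonal to all inputs, and adding a small multiple of $w$ to a row of $W_1$ leaves the data unchanged.

### 4.2 Target inference

To use the larger region of Theorem 2, we project onto $\mathcal K=\{\theta:\|\theta-u\|_{\rm sp}\le r/2\}$:
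$$\theta^0=u,\qquad\theta^{t+1}=\operatorname{Proj}_{\mathcal K}\{\theta^t-\alpha\nabla R_n(\theta^t)\}. \tag{2}$$
The projection clips the singular values of the change in each layer.

Consider a sequence of problems with $n\to\infty$ and with $L$, $\kappa$ and $\sigma>0$ fixed. For the output $\widetilde\theta=\theta^{t_n}$, put $\widehat H=\nabla^2R_n(\widetilde\theta)$ and $\widehat\sigma^2=2R_n(\widetilde\theta)/d_{L+1}$. Let $S_n=\nabla R_n(\theta^*)$.

**Theorem 4.** *Assume Conditions 1–3 and*
$$n\ge d^5,\qquad \frac{d^2\log n}{\lambda^3\sqrt n}\to0,\qquad \mathbb P\{\|u-\theta^*\|_{\rm sp}\le r/4\}\to1 .$$
*There is a step size $\alpha>0$, depending only on $L$ and $\kappa$, such that (2) with $t_n\ge C\lambda^{-1}\log n$ satisfies*
$$\|\widetilde\theta-\theta^*+H^{-1}S_n\|=o_{\mathbb P}(n^{-1/2}).$$
*For every deterministic sequence of nonzero vectors $a$,*
$$\frac{\sqrt n\,a^\top(\widetilde\theta-\theta^*)}{\widehat\sigma\,(a^\top\widehat H^{-1}a)^{1/2}}\Rightarrow\mathsf N(0,1).$$

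The leading term in Theorem 4 does not involve the source, and the start may depend on the target sample. If $\gamma$ is bounded below, the second sample condition follows from the first.

## 5 Discussion and Limitations

For well-conditioned tanh networks, width affects our curvature bound only through the strength of the weakest unit. In the odd model with $\gamma$ bounded below, a source network needs only constant operator-norm accuracy for valid target inference.

Our constants may deteriorate very quickly with $L$ and $\kappa$. We do not identify the best power of $\gamma$, and hence the exact curvature for a scalar output. The exponent five in Theorem 4 is not optimized. The proof does not cover expanding hidden layers, skip connections or ReLU units. The transfer guarantees are local and assume a correct model and an accurate source. They do not show how to compute the source estimate, or that target-only fitting is hard.

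## SUPPLEMENTARY MATERIALS

Section A gives moment bounds that do not depend on the width. Section B proves Theorem 1, Section C proves Theorem 2, and Section D proves Theorems 3 and 4.

## A Moment Bounds for Products of Layers

The log-Sobolev inequality in Condition 1 implies (Aida and Stroock, 1994)
$$\|g-\mathbb Eg\|_q\le C\sqrt q\,\|\nabla g\|_q,\qquad q\ge2. \tag{3}$$
Thus centered Lipschitz functions of $X$ are sub-Gaussian. In particular, the distance from $X$ to a set of probability at least $1/2$ has sub-Gaussian norm at most $C$.

Let $z=(z_a)$ collect the preactivations of all hidden units $a$, and let $\bar h=(h_0,\dots,h_L)$. Both are $C$-Lipschitz functions of $x$. We treat arrays as vectors and use four definitions.

- A *seed* is an affine function $s=B\bar h+b$. Its size is $(\|B\|_F^2+\|\mathbb Es\|^2)^{1/2}$.
- A *gate* is a diagonal matrix of any dimension with entries $\Lambda_{\nu\nu}=\varphi(z_{a(\nu)})$. Here $a(\cdot)$ is any map from coordinates to hidden units, and $\varphi$ is $2+\tanh$ or $\cosh^2$.
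- A *chain* of length $m$ is $A_m\Lambda_m\cdots A_1\Lambda_1s$, with gates $\Lambda_k$ and deterministic matrices satisfying $\|A_k\|_{\rm op}\le1$. Its size is that of its seed.
- A function is *regular of size $M$* if it is a sum of at most $K$ chains, each of length at most $K$ and size at most $M$.

Constants may depend on $K$. In the proofs of the theorems, $K$ depends only on $L$.

The matrix $D_\ell^{-1}$ is a gate, and $D_\ell$ is a quadratic polynomial in a gate. Applying either of them, or a deterministic matrix of operator norm at most $C$, to one index of a regular array therefore gives a regular array of size $CM$.

The Jacobian in $x$ of a regular function is also regular of size $CM$. To see this, apply the product rule to a chain. Differentiating a gate in $z$ replaces $\varphi$ by $\varphi'$, which is a polynomial in the two gate functions, and inserts the isometry $e_\nu\mapsto e_\nu\otimes e_{a(\nu)}$. Differentiating the seed in $\bar h$ gives the constant seed $B$. In both cases the later factors are tensored with an identity. It remains to apply $(\nabla_xz)^\top$ or $(\nabla_x\bar h)^\top$ to the new index. These are sums of products of bounded deterministic matrices and the $D_k$.

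For $0\le\ell\le L$, an *$\ell$-function* is a regular function whose seeds and gates involve only $h_\ell,\dots,h_L$ and whose gates all use $2+\tanh$. It is a real polynomial $\mathsf F$ in these activations. Running the upper layers from an arbitrary value $h$ of $h_\ell$ defines $F(h)$ for all real $h$, and for complex $h$ at which no tanh has a pole. Since $\partial h_k/\partial h_\ell=D_kW_k\cdots D_{\ell+1}W_{\ell+1}$, the preceding argument shows that $\nabla_hF$ is an $\ell$-function of size $CM$.

The operator norm of $D_\ell^{-1}$ can grow with the width. The first lemma shows that regular functions nevertheless have bounded moments.

**Lemma 1.** *If $F$ is regular of size $M$ and $q\ge2$, then*
$$\|F\|_q^2\le\sum_\nu\|F_\nu\|_q^2\le C_qM^2 .$$
*If $F$ is an $\ell$-function, then for every fixed $\varrho$, with $w$ complex,*
$$\mathbb E\sup_{\|w\|\le\varrho}\|\mathsf F(\bar h+w)\|^2\le C_\varrho M^2 .$$

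*Proof.* The first inequality is Minkowski's. For the others it suffices to treat one chain $F$ of length $m$.

Perturb its seed to $s+Bw$, and multiply entry $\nu$ of its $k$th gate by $1+\rho_{k,a_k(\nu)}$. Call the result $\widetilde F$. We express all these perturbations through one larger chain $\widehat F$. Add an index value $*$ and use the seed $s\otimes e_*+\sum_aBe_a\otimes e_a$, where this sum runs over the coordinates of $\bar h$. After gate $k$, insert the map $e_\nu\mapsto e_\nu\otimes(e_*+e_{a_k(\nu)})$, and tensor later factors with identities. Each of these steps costs a factor of at most $\sqrt2$. Thus $\widehat F$ is a chain of the same length $m$ and of size at most $2^{(m+1)/2}M$.

Contracting the new indices of $\widehat F$ with $(1,w),(1,\rho_1),\dots,(1,\rho_m)$ gives $\widetilde F$. By Cauchy–Schwarz,
$$|\widetilde F_\nu|\le\|\widehat F_{\nu,\cdot}\|\,(1+\|w\|)\prod_{k=1}^m(1+\|\rho_k\|). \tag{4}$$

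We now use induction on $m$. Suppose that $\|F\|_2\le C_mM$ for all chains of length $m$ and size $M$. For $m=0$, this follows from (3) applied to each coordinate of the seed. Put $t_\nu^2=2\mathbb E\|\widehat F_{\nu,\cdot}\|^2$. Then $\sum_\nu t_\nu^2\le CM^2$, and the closed set $E_\nu=\{x:\|\widehat F_{\nu,\cdot}(x)\|\le t_\nu\}$ has probability at least $1/2$.

The logarithms of both gate functions are $2$-Lipschitz. Moving the input by distance $t$ is therefore a perturbation of the above form, with $\|w\|\le Ct$ and $\|\rho_k\|\le Cte^{Ct}$. Applying (4) at the nearest point of $E_\nu$ gives
$$|F_\nu(X)|\le Ct_\nu\exp\{C\operatorname{dist}(X,E_\nu)\}.$$
Hence $\|F_\nu\|_q\le C_qt_\nu$, which proves the coordinate bound for length $m$. Each $z_a$ is sub-Gaussian with bounded mean, so any further gate satisfies
$$\|\Lambda F\|_2^2\le\sum_\nu\|\Lambda_{\nu\nu}\|_4^2\|F_\nu\|_4^2\le CM^2 .$$
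This gives the induction hypothesis for $m+1$.

For an $\ell$-function, replacing $\bar h$ by $\bar h+w$ is a perturbation with $\|\rho_k\|\le\|w\|$, because $2+\tanh\ge1$. The last claim follows from (4) and $\|\widehat F\|_2\le CM$. □

This proof uses only the Lipschitz bounds and the bounded means. It therefore also applies when the gates come from two such networks with a common input.

The next lemma uses the full row rank of the layers, through the integration by parts of Malliavin calculus (Nualart, 2006).

**Lemma 2.** *Let $0\le\ell\le L$. For every fixed $\omega$ and Borel set $E$,*
$$|\mathbb P(h_\ell+\omega\in E)-\mathbb P(h_\ell\in E)|\le C\|\omega\| . \tag{5}$$
*For every $\ell$-function $F$ of size $M$ and every $\epsilon>0$,*
$$\mathbb E\big[\|\nabla_hF\|_F^2\,\mathbf 1\{\|F\|\le\epsilon\}\big]\le CM\epsilon. \tag{6}$$

*Proof.* For a vector field $Z$, put $\delta Z=\nabla U\cdot Z-\operatorname{div}Z$. Integration by parts gives $\mathbb E(\nabla g\cdot Z)=\mathbb E(g\,\delta Z)$ and
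$$\mathbb E(\delta Z)^2=\mathbb E\operatorname{tr}\{(\nabla Z)^2\}+\mathbb E(Z^\top\nabla^2U\,Z)\le\mathbb E\|\nabla Z\|_F^2+\kappa\,\mathbb E\|Z\|^2 .$$
The fields below and their derivatives grow at most exponentially, so there are no boundary terms.

Write $W^+$ for the pseudoinverse. The matrix $P=W_1^+D_1^{-1}\cdots W_\ell^+D_\ell^{-1}$, with $P=I$ for $\ell=0$, is a right inverse of $\nabla_xh_\ell$. Let $\Phi$ be a bounded smooth vector function whose derivative has polynomial growth. Let $G$ be a regular matrix of size $M$ with the shape of $\nabla\Phi$. Then $GP^\top$ and its Jacobian are regular of size $CM$. Applying the preceding bound to each row of $GP^\top$ and using Lemma 1,
$$|\mathbb E\langle\nabla\Phi(h_\ell),G\rangle|=\big|\mathbb E\langle\nabla_x\{\Phi(h_\ell)\},GP^\top\rangle\big|\le CM\sup\|\Phi\| . \tag{7}$$

For (5), take $G=\omega^\top$ and $\Phi=\phi(\cdot+t\omega)$, with $\phi$ smooth and compactly supported. Integrating over $t\in[0,1]$ bounds the total variation distance.

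For (6), take $G=\nabla_hF$ and $\Phi=\Psi(F)$, where $\Psi(y)=y(1+\|y\|^2/\epsilon^2)^{-1/2}$. We have $\|\Psi\|\le\epsilon$ and $\nabla\Psi(y)\succeq(1+\|y\|^2/\epsilon^2)^{-3/2}I$. The left side of (7) is thus at least $2^{-3/2}$ times the left side of (6). □

## B Proofs for Target Curvature

### B.1 Continuation to an imaginary period

Fix $0\le\ell\le L$. If $\ell<L$, let $\omega_j=W_{\ell+1}^+e_j$ for $j\le d_{\ell+1}$, and let the remaining $\omega_j$ be an orthonormal basis of $\ker W_{\ell+1}$. If $\ell=L$, let $\omega_j=e_j$. The square matrix $\Omega$ with columns $\omega_j$ has singular values in $[1/\kappa,\kappa]$. Replacing $h_\ell$ by $h_\ell+\mathrm i\pi\omega_j$ leaves $h_{\ell+1},\dots,h_L$ unchanged.

We use a classical form of propagation of smallness. Let $\Gamma\subset\mathbb C$ be a polygonal path starting at zero, and let $0<\tau\le\eta/100$. Suppose that $g$ is holomorphic with $\|g\|\le b$ on the $\eta$-neighborhood of $\Gamma$. Suppose also that $\|g\|\le a\le b$ on a subset of $[-\tau,\tau]$ of measure at least $\tau$. Then
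$$\sup_\Gamma\|g\|\le Ca^cb^{1-c}, \tag{8}$$
where $c\in(0,1)$ and $C$ depend only on $\Gamma$, $\eta$ and $\tau$.

To verify (8), take inner products with unit vectors to reduce to scalar $g$. On the disc $|t|\le\tau$, the Taylor polynomial of degree $k$ has error at most $b\,100^{-k}$. The Remez and Bernstein inequalities (Borwein and Erdélyi, 1995) bound this polynomial on the disc by $8^k3^k$ times its supremum on the given subset. Choosing $k=\lfloor\log_{100}(b/a)\rfloor$ gives (8) on the disc. Finitely many applications of Hadamard's three-circle theorem extend it along $\Gamma$.

For a random vector $Z$, let $Q_p(Z)=\inf\{t\ge0:\mathbb P(\|Z\|>t)\le p\}$. The following lemma carries smallness to all the periods at once.

**Lemma 3.** *Let $0<p<1$ and let $F$ be an $\ell$-function of size $M$. With constants that also depend on $p$, and with $c<1$,*
$$\Big[\sum_jQ_p\{\operatorname{Im}F(h_\ell+\mathrm i\pi\omega_j)\}^2\Big]^{1/2}\le CM^{1-c}Q_{p/7}(F)^c .$$

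*Proof.* **Step 1: A path that avoids the poles.** Suppose that $\ell<L$ and $j\le d_{\ell+1}$. Replacing $h_\ell$ by $h_\ell+t\omega_j$ adds $t$ to $z_{\ell+1,j}$ and changes no other unit of that layer. Let $\varsigma\in\{-1,1\}$ satisfy $\varsigma z_{\ell+1,j}\ge0$. Let $\Gamma_\varsigma$ be the path with successive vertices
$$0,\qquad\varsigma T,\qquad\varsigma T+\mathrm i\pi,\qquad\mathrm i\pi .$$

On the horizontal sides, $\tanh(z_{\ell+1,j}+t)$ is real. Within distance $\eta$ of the vertical side, it differs from $\varsigma$ by at most $2/(e^{2(T-\eta)}-1)$. Also, tanh is holomorphic and $2$-Lipschitz on the strip $|\operatorname{Im}z|\le\pi/4$. We can therefore choose $T$ and $\eta$, depending only on $L$ and $\kappa$, so that $\tanh(z_{\ell+1,j}+t)$ stays within $(2\kappa)^{-L}/2$ of $[-1,1]$ on the $\eta$-neighborhood of $\Gamma_\varsigma$.

Each later layer multiplies the norm of the imaginary part by at most $2\kappa$, so all later preactivations stay in the strip. Each also multiplies the norm of the displacement by at most $2\kappa$. Hence $(h_\ell,\dots,h_L)$ is holomorphic in $t$ on this neighborhood and moves by at most $C$.

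For all other directions, including those with $\ell=L$, only $h_\ell$ moves, and we use $\Gamma_1$.

Put $g_j(t)=\nabla_hF(h_\ell+t\omega_j)\omega_j$, and let $B_j$ be the supremum of $\|g_j\|$ on the neighborhood. The array $(\nabla_hF)\Omega$ is an $\ell$-function of size $CM$. Inequality (4) bounds each of its coordinates uniformly over displacements of norm at most $C$. Summing these coordinate bounds, as in the proof of Lemma 1, gives
$$\sum_j\mathbb EB_j^2\le CM^2 .$$

**Step 2: Smallness on a real interval.** Put $p'=p/7$ and take any $\epsilon>Q_{p'}(F)$. Define
$$a_j^2=\mathbb E\big[\|g_j(0)\|^2\mathbf 1\{\|F\|\le\epsilon\}\big]/p',\qquad b_j^2=\mathbb EB_j^2/p' .$$
Then $a_j\le b_j$ and $\sum_jb_j^2\le CM^2$, while (6) gives $\sum_ja_j^2\le CM\epsilon$. By Markov's inequality,
$$\mathbb P(\|g_j(0)\|>a_j)\le2p',\qquad\mathbb P(B_j>b_j)\le p' .$$

By (5), there is a constant $\tau\in(0,\eta/100]$ such that $\mathbb P(\|g_j(t)\|>a_j)\le3p'$ for every $t\in[-\tau,\tau]$. The set of such $t$ with $\|g_j(t)\|>a_j$ thus has expected measure at most $6p'\tau$. With probability at least $1-6p'$, its complement in $[-\tau,\tau]$ has measure at least $\tau$.

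**Step 3: Continuation.** For each $j$, (8) applies to $g_j$ with probability at least $1-7p'$. Because $F(h_\ell)$ is real, integration along the path gives
$$Q_p\{\operatorname{Im}F(h_\ell+\mathrm i\pi\omega_j)\}\le Ca_j^cb_j^{1-c}.$$
By Hölder's inequality, the sum of the squares is at most $C(M\epsilon)^cM^{2-2c}$. Let $\epsilon$ decrease to $Q_{p'}(F)$, take square roots, and replace $c$ by $c/2$. □

### B.2 Separation of one layer

We call layer $\ell$ *visible* if there are constants $p\in(0,1)$, $c$ and $C$, depending only on $L$ and $\kappa$, such that
$$Q_p(J_\ell v)\ge c\gamma^C\|v\|\qquad\text{for every fixed }v .$$
Layer $L+1$ is visible because $J_{L+1}=I$.

In the next lemma, $s=Ah_\ell+b$ is a seed and $G$ is an $(\ell+1)$-function, with $G=0$ when $\ell=L$.

**Lemma 4.** *Let $0\le\ell\le L$ and suppose that layer $\ell+1$ is visible. There are constants $p_1,p_2\in(0,1)$ with the following properties.*

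*(a) If $F=J_{\ell+1}s+G$, where $s$ and $G$ have size at most $M$, then*
$$\gamma^C\|A\|_F\le CM^{1-c}Q_{p_1}(F)^c .$$

*(b) If $\ell\ge1$ and $F=J_\ell v+J_{\ell+1}s+G$, where $v$ is fixed, $\|v\|\le1$, and $s$ and $G$ have size at most $C$, then*
$$\gamma^C\|v\|\le CQ_{p_2}(F)^c .$$

*Proof.* The quantities $J_{\ell+1}$ and $G$ are real and are unchanged by each period. In (a), therefore,
$$\operatorname{Im}F(h_\ell+\mathrm i\pi\omega_j)=\pi J_{\ell+1}A\omega_j .$$
Apply Lemma 3 at the level $p$ for which layer $\ell+1$ is visible. Its left side is at least $c\gamma^C\|A\Omega\|_F\ge c\gamma^C\|A\|_F/\kappa$, which proves (a).

In (b), we have $J_\ell v=J_{\ell+1}W_{\ell+1}\{v\circ(1-h_\ell\circ h_\ell)\}$. Hence
$$F_j:=\pi^{-1}\operatorname{Im}F(h_\ell+\mathrm i\pi\omega_j)=J_{\ell+1}(A_jh_\ell+A\omega_j),\qquad A_j=-2W_{\ell+1}\operatorname{diag}(v\circ\omega_j).$$
The coordinates of $h_\ell$ lie in $[-1,1]$. The seed $A_jh_\ell+A\omega_j$ thus has size at most $M_j=C(\|v\circ\omega_j\|+\|A\omega_j\|)$, and $\sum_jM_j^2\le C$.

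Apply (a) to each $F_j$, then Hölder's inequality, and then Lemma 3 to $F$ at level $p_1$. For a constant $c'>0$, this gives
$$\gamma^{C}\sum_j\|A_j\|_F^2\le C\Big(\sum_jM_j^2\Big)^{1-c}\Big(\sum_jQ_{p_1}(F_j)^2\Big)^{c}\le CQ_{p_1/7}(F)^{c'} .$$
Every row of $\Omega$ has norm at least $1/\kappa$, so
$$\sum_j\|A_j\|_F^2=4\sum_kv_k^2\,\|W_{\ell+1}e_k\|^2\sum_j\Omega_{kj}^2\ge4\gamma^2\kappa^{-2}\|v\|^2 .$$
The last two displays prove (b). □

### B.3 Proof of Theorem 1

*Proof.* The upper bound follows from (1), (3) and $\|J_\ell\|_{\rm op}\le C$.

Lemma 4(b), with $s=G=0$ and $\|v\|=1$, shows that layer $\ell$ is visible whenever layer $\ell+1$ is. By backward induction, all layers are visible.

Let $|V|=1$ and $\epsilon=\|\partial f_{\theta^*}[V]\|_2\le C$. Call a quantity *small* if it is at most $C\gamma^{-C}\epsilon^c$. Smallness is preserved by a bounded number of sums, fixed positive powers, and multiplications by $C\gamma^{-C}$. Put
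$$F_\ell=\sum_{k\ge\ell}J_ks_k,\qquad F_{L+2}=0 .$$
For $\ell\le L+1$, $F_\ell$ is an $(\ell-1)$-function of size $C$. By (1), $\|F_1\|_2=\epsilon$.

Suppose that $\|F_\ell\|_2$ is small. We have $F_\ell=J_\ell s_\ell+F_{\ell+1}$ and $Q_p(F_\ell)\le p^{-1/2}\|F_\ell\|_2$. Lemma 4(a) at level $\ell-1$ shows that $\|V_\ell\|_F$ is small.

Put $v=\mathbb Es_\ell$. By (3), $\|s_\ell-v\|_2\le C\|V_\ell\|_F$, so $\|J_\ell v+F_{\ell+1}\|_2$ is small. It follows that $\|v\|$ is small, by Lemma 4(b) when $\ell\le L$ and directly when $\ell=L+1$. Hence $\|F_{\ell+1}\|_2$ is small.

After $L+1$ steps, every term in $|V|$ is small. Thus $1\le C\gamma^{-C}\epsilon^c$, which is the lower bound. □

## C Proof of Theorem 2

*Proof.* Every network with $\|\theta-\theta^*\|_{\rm sp}\le1$ has bounded operator norms and centered preactivations. Lemma 1 therefore applies to any pair of these networks.

**Step 1: Changes of small operator norm.** Call a smooth odd vector function $\xi(x)$ *$\rho$-flat* if
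$$\|(\nabla_x\xi)^\top F\|_q\le C_q\rho M$$
for every $q\ge2$ and every regular $F$ of size $M$. As before, the constant may depend on $K$. Taking $F$ constant and using (3) and $\mathbb E\xi=0$ gives $\|v^\top\xi\|_q\le C_q\rho\|v\|$ for every fixed $v$. Minkowski's inequality, Hölder's inequality and Lemma 1 then give
$$\|A\xi\|_q\le C_q\rho\|A\|_F,\qquad\|\xi\circ F\|_q\le C_q\rho M \tag{9}$$
for deterministic $A$ and regular $F$ of size $M$.

If $\|A\|_{\rm op}\le\rho$, then $Ah_\ell$ is $\rho$-flat because it is odd and $C\rho$-Lipschitz. Flatness is preserved by sums and by bounded deterministic matrices. It is also preserved by each $D_\ell$ of either network. Indeed, $D_\ell$ is even, and
$$\{\nabla_x(D_\ell\xi)\}^\top F=(\nabla_x\xi)^\top D_\ell F+\{\nabla_x(1-h_\ell\circ h_\ell)\}^\top(\xi\circ F).$$
The first term is controlled by flatness of $\xi$, and the second by (9).

Write $\dot z_\ell^V$ and $\dot h_\ell^V$ for parameter derivatives in direction $V$. They satisfy
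$$\dot h_0^V=0,\qquad\dot z_\ell^V=V_\ell h_{\ell-1}+W_\ell\dot h_{\ell-1}^V,\qquad\dot h_\ell^V=D_\ell\dot z_\ell^V .$$
Hence they are both $\|V\|_{\rm sp}$-flat and regular of size $C\|V\|$. Differentiating again in direction $\Delta$ gives
$$\partial^2f_\theta[V,\Delta]=\sum_{\ell=2}^{L+1}J_\ell(V_\ell\dot h_{\ell-1}^\Delta+\Delta_\ell\dot h_{\ell-1}^V)-2\sum_{\ell=1}^LJ_\ell(h_\ell\circ\dot z_\ell^V\circ\dot z_\ell^\Delta). \tag{10}$$
By Lemma 1 and (9),
$$\|\partial f_\theta[V]\|_q\le C_q\|V\|,\qquad\|\partial^2f_\theta[V,\Delta]\|_q\le C_q\|V\|\,\|\Delta\|_{\rm sp}. \tag{11}$$

**Step 2: The residual term.** Put $\Delta=\theta-\theta^*$ and $\rho=\|\Delta\|_{\rm sp}$. With $J_\ell$ evaluated at $\theta$, define
$$\xi_\ell=J_\ell^\top(f_\theta-f_{\theta^*})=\int_0^1J_\ell^\top\,\partial f_{\theta^*+t\Delta}[\Delta]\,dt .$$
The integrand is $\rho$-flat for the pair $(\theta,\theta^*+t\Delta)$. Therefore $\|v^\top\xi_\ell\|_q\le C_q\rho\|v\|$ for every fixed $v$. By (10) and Hölder's inequality,
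$$\begin{aligned}\big\|\langle f_\theta-f_{\theta^*},\partial^2f_\theta[V,V]\rangle\big\|_2&\le2\sum_\ell\|V_\ell^\top\xi_\ell\|_4\|\dot h^V_{\ell-1}\|_4+2\sum_{\ell,j}\|\xi_{\ell,j}\|_6\|\dot z^V_{\ell,j}\|_6^2\\&\le C\rho\|V\|^2 .\end{aligned} \tag{12}$$
The last step uses the coordinate bound of Lemma 1.

**Step 3: The Hessian.** We have
$$V^\top\nabla^2R(\theta)V=\mathbb E\|\partial f_\theta[V]\|^2+\mathbb E\langle f_\theta-f_{\theta^*},\partial^2f_\theta[V,V]\rangle .$$
Integrating (11) along the segment gives $\|\partial f_\theta[V]-\partial f_{\theta^*}[V]\|_2\le C\rho\|V\|$. The first term thus differs from $V^\top HV$ by at most $C\rho\|V\|^2$, and (12) bounds the second. This proves the first claim. The second claim follows from Theorem 1. □

## D Proofs for Target Refinement

### D.1 Proof of Theorem 3

We verify a gradient inequality of the kind used by Candès, Li and Soltanolkotabi (2015). Stars denote quantities at $\theta^*$. In this subsection, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical $L^2$ norm and inner product.

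*Proof.* **Step 1: Two sample events.** We have $\|\partial f_{\theta^*}[V]\|\le C\|X\|\|V\|$ and $\mathbb E\|X\|^4\le Cd^2$. By (11) and Cauchy–Schwarz, discarding the event $\|X\|^2>T$ lowers $H$ by at most $Cd/T$ in operator norm. Take $T=Cd/\lambda$, with the constant chosen so that this loss is at most $\lambda/4$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\|\partial f_{\theta^*}[V]\|_n^2\ge\lambda\|V\|^2/2\qquad\text{for all }V, \tag{13}$$
except with probability at most $Cd^2\exp(-c\lambda^2n/d)$.

Let $\eta=c_0\lambda$, where the small constant $c_0$ is chosen below. The sample condition gives $d\le\eta n$. The vector $\bar h^*$ is centered and sub-Gaussian, with dimension at most $(L+1)d$. For a fixed unit $v$ and a fixed set $S$ of $k$ observations,
$$\sum_{i\in S}\{v^\top\bar h^*(X_i)\}^2\le C(k+t)$$
with probability at least $1-e^{-t}$. Take a union bound over a $1/4$-net of the sphere and over the at most $(en/k)^k$ sets of each size $k$. With probability at least $1-e^{-\eta n}$, every nonempty $S$ satisfies
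$$\Big\|\frac1n\sum_{i\in S}\bar h^*(X_i)\bar h^*(X_i)^\top\Big\|_{\rm op}\le C\Big(\eta+\frac{|S|}n\log\frac{en}{|S|}\Big). \tag{14}$$
Under the sample condition, (13) and (14) hold together with the stated probability.

**Step 2: Linearization.** Let $\Delta=\theta-\theta^*$ satisfy $\|\Delta\|\le\eta^2$, and put $m_i=\sum_\ell\|\Delta_\ell h^*_{\ell-1}(X_i)\|$. Consider $\theta'=\theta^*+t\Delta$ with $0\le t\le1$. The recursion
$$z'_\ell-z^*_\ell=W'_\ell(h'_{\ell-1}-h^*_{\ell-1})+t\Delta_\ell h^*_{\ell-1}$$
gives, at $X_i$,
$$\|h'_\ell-h^*_\ell\|\le Cm_i,\qquad\|J'_\ell-J^*_\ell\|_{\rm op}\le C\{\|\Delta\|+\min(1,m_i)\}.$$
By (1), again at $X_i$,
$$\|\partial f_{\theta'}[\Delta]-\partial f_{\theta^*}[\Delta]\|\le C\{\|\Delta\|+\min(1,m_i)\}\,m_i .$$

Applied to the full sample, (14) gives $n^{-1}\sum_im_i^2\le C\|\Delta\|^2$. The set $S=\{i:m_i^2>\eta\}$ thus has at most $C\eta^3n$ elements. A second application of (14) gives $n^{-1}\sum_{i\in S}m_i^2\le C\eta\|\Delta\|^2$. Put $Z=\partial f_{\theta^*}[\Delta]$. For small $c_0$, (13) implies
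$$\|\partial f_{\theta'}[\Delta]-Z\|_n\le C\sqrt\eta\,\|\Delta\|\le\|Z\|_n/4 .$$

**Step 3: Contraction.** Both $\partial f_\theta[\Delta]$ and $f_\theta-f_{\theta^*}=\int_0^1\partial f_{\theta^*+t\Delta}[\Delta]\,dt$ are within $\|Z\|_n/4$ of $Z$. Hence
$$\langle\nabla R_n(\theta),\Delta\rangle=\langle f_\theta-f_{\theta^*},\partial f_\theta[\Delta]\rangle_n\ge\tfrac7{16}\|Z\|_n^2 .$$
At $X_i$, every direction $V$ satisfies $\|\partial f_\theta[V]\|\le C\sum_\ell\|V_\ell h^*_{\ell-1}\|+C\|V\|m_i$. By (14), $\|\partial f_\theta[V]\|_n\le C\|V\|$, and so $\|\nabla R_n(\theta)\|\le C\|Z\|_n$. For a small constant $\alpha$,
$$\|\Delta-\alpha\nabla R_n(\theta)\|^2\le\|\Delta\|^2-\alpha\|Z\|_n^2/2\le(1-\alpha\lambda/4)\|\Delta\|^2 .$$
The iterates stay in the ball of radius $\eta^2$, and induction gives the result. □

### D.2 Proof of Theorem 4

Once the sample Hessian is controlled, the expansion follows the proof of Theorem 1 in Anonymous (2026). Constants in the concentration bounds may depend on $\sigma$.

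*Proof.* **Step 1: Uniform Hessian control.** For $\|\theta-\theta^*\|_{\rm sp}\le1$ and a unit direction $V$, one observation contributes
$$\psi(\theta,V)=\|\partial f_\theta[V]\|^2+\langle f_\theta-f_{\theta^*}-\varepsilon,\partial^2f_\theta[V,V]\rangle$$
to the Hessian form. By (11), (12) and independence of the noise, $\mathbb E\psi^2\le C$.

Truncate each observation to the event $\|X\|+\|\varepsilon\|\le B$, where $B=C(\sqrt d+\sqrt{\log n})$. This event fails with probability at most $n^{-10}$, so truncation changes $\mathbb E\psi$ by at most $Cn^{-5}$. On the event, $\|f_\theta\|\le CB$, and the $k$th parameter derivative has operator norm at most $CB^k$ for $k=1,2,3$. Thus $|\psi|\le CB^3$, and $\psi$ is $CB^4$-Lipschitz in $\theta$.

Apply Bernstein's inequality on an $n^{-2}$-net for $\theta$ and a $1/4$-net for $V$. The logarithm of the number of pairs is at most $Cd^2\log n$. Since $n\ge d^5$, with probability tending to one,
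$$\sup_{\|\theta-\theta^*\|_{\rm sp}\le1}\|\nabla^2R_n(\theta)-\nabla^2R(\theta)\|_{\rm op}\le C\Big(d\sqrt{\frac{\log n}n}+\frac{B^3d^2\log n}n\Big)\le\epsilon_n, \tag{15}$$
where $\epsilon_n=Cd\log n/\sqrt n=o(\lambda)$. By Theorem 2, $\lambda I/2\preceq\nabla^2R_n\preceq CI$ on the convex set $\mathcal B=\{\theta:\|\theta-\theta^*\|_{\rm sp}\le r\}$. For large $n$, this upper bound does not depend on $\sigma$.

**Step 2: Convergence of the updates.** We have $\mathbb E\|S_n\|^2=\sigma^2\operatorname{tr}(H)/n\le Cd^2/n$. The minimizer $\widehat\theta$ of $R_n$ on $\mathcal B$ satisfies
$$\|\widehat\theta-\theta^*\|\le2\|S_n\|/\lambda=O_{\mathbb P}\{d/(\lambda\sqrt n)\}=o_{\mathbb P}(r).$$
With probability tending to one, $\widehat\theta$ is therefore stationary, and $\widehat\theta\in\mathcal K\subset\mathcal B$ for every start with $\|u-\theta^*\|_{\rm sp}\le r/4$.

For a small constant $\alpha$, the gradient step on $\mathcal B$ contracts distances by the factor $1-\alpha\lambda/2$. The projection does not increase distances, and $\|u-\widehat\theta\|\le C\sqrt d$. Hence $\|\widetilde\theta-\widehat\theta\|\le1/n$ when $t_n\ge C\lambda^{-1}\log n$.

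**Step 3: Expansion and coverage.** Let $\bar H$ be the average sample Hessian on the segment from $\theta^*$ to $\widehat\theta$. Then $\bar H(\widehat\theta-\theta^*)=-S_n$. Theorem 2 and (15) give $\|\bar H-H\|_{\rm op}\le\epsilon_n+C\|\widehat\theta-\theta^*\|$. Hence
$$\|\widehat\theta-\theta^*+H^{-1}S_n\|\le\lambda^{-1}\|\bar H-H\|_{\rm op}\|\widehat\theta-\theta^*\|=O_{\mathbb P}\Big(\frac{d^2\log n}{\lambda^3n}\Big)=o_{\mathbb P}(n^{-1/2}).$$
With Step 2, this proves the first claim.

Conditionally on the inputs, $S_n\sim\mathsf N(0,\sigma^2G_n/n)$, where $G_n$ is the noiseless sample Hessian at $\theta^*$. Step 1 with $\varepsilon=0$ gives $\|G_n-H\|_{\rm op}=o_{\mathbb P}(\lambda)$. Theorem 2 and (15) also give $\|\widehat H-H\|_{\rm op}=o_{\mathbb P}(\lambda)$. Therefore
$$\frac{a^\top H^{-1}G_nH^{-1}a}{a^\top H^{-1}a}\xrightarrow{\mathbb P}1,\qquad\frac{a^\top\widehat H^{-1}a}{a^\top H^{-1}a}\xrightarrow{\mathbb P}1 .$$
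The remainder in the expansion stays negligible after standardization, because $a^\top H^{-1}a\ge c\|a\|^2$.

Finally, $2R_n(\theta^*)/d_{L+1}\xrightarrow{\mathbb P}\sigma^2$, and
$$|R_n(\widetilde\theta)-R_n(\theta^*)|\le\|S_n\|\|\widetilde\theta-\theta^*\|+C\|\widetilde\theta-\theta^*\|^2=o_{\mathbb P}(1).$$
Thus $\widehat\sigma\xrightarrow{\mathbb P}\sigma$, and Slutsky's theorem gives the normal limit. □
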